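# Consistency of EM-based information criteria: a short proof under an entropy condition, and a counterexample without it

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Matouat, Djibril Moussa and Hamzaoui (2016) state that the criterion $IC_Q$ is strongly consistent for finitely many nested regular models when the observed data are i.i.d., the observed fraction stays away from zero, and the penalty factor satisfies $\log\log n_{obs}\ll C_n\ll n$. They assume that the conditional entropy of the missing data is finite, but their proof treats its differences between fitted models as bounded in $n$. Under that reading, and under a weaker condition that is necessary up to equality cases, we give a short self-contained proof. With finiteness alone the statement is false: in a Gaussian example with half of the data missing, every admissible penalty eventually selects the wrong model almost surely.

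**Keywords:** Consistency; EM algorithm; Entropy; Information criteria; Missing data.

**Mathematics Subject Classification:** 62F12.

## 1. Introduction

An information criterion ranks models by subtracting a multiple of the dimension from the maximized log-likelihood (Akaike, 1973; Schwarz, 1978). Hannan and Quinn (1979) identified $\log\log n$ as the critical penalty for strong consistency in autoregressions. Nishii (1988) and Sin and White (1996) obtained consistency conditions for general, possibly misspecified, models.

With incomplete data, it is often easier to evaluate the function $Q$ of the EM algorithm (Dempster et al., 1977) than the likelihood. This led to the criteria $AIC_{cd}$ of Cavanaugh and Shumway (1998) and $IC_Q$ of Ibrahim et al. (2008). Theorem 2 of El Matouat et al. (2016), a paper we refer to as EDH, asserts that Nishii's conditions on the penalty also make $IC_Q$ strongly consistent.

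The function $Q$ differs from the observed log-likelihood by an entropy term, and such terms are known to cause trouble. Baudry (2012) explains why the related criterion ICL need not find the true order of a mixture. Jiang et al. (2015) warn that taking the conditional expectation under the candidate model can favor a wrong model. Shimodaira and Maeda (2015) trace a bias of $AIC_{cd}$ to its use of $Q$. For a different incomplete-data score, Balov (2011) shows that the BIC penalty is in general too small.

Assumption A5 of EDH says only that the entropy term is finite, whereas their proof uses it as a bound uniform in $n$. **With A5 as printed, their theorem is false** (Proposition 1), so no proof of the literal statement exists. We know of no earlier counterexample to it. With A5 read as their proof uses it, we prove the theorem with no further restriction (Theorem 2).

The proof in EDH imports three asymptotic estimates from Nishii (1988). The usual route to such estimates expands both the score and the log-likelihood, inverts the Hessian, and applies a law of the iterated logarithm; see, for example, Yonekura et al. (2020). Our proof uses one Taylor inequality. It needs no likelihood equation, matrix inverse or convergence rate for the estimator, and one identity then settles both underfitting and overfitting. The only probabilistic tools are the strong law, the Borel–Cantelli lemma and the maximal inequality for nonnegative supermartingales.

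The ingredients are classical. Comparing a linear term with a negative quadratic is standard in M-estimation (van der Vaart, 1998, Chapter 5), and Gassiat and van Handel (2013) give much deeper pathwise bounds on likelihood ratios. Lemma 1 is a crude form of the theorem of Hartman and Wintner (1941). We prove it by the method of Darling and Robbins (1967), with a self-normalized supermartingale of the kind used by de la Peña et al. (2004) and Delyon (2009).

Section 2 bounds the maximized likelihood, Section 3 proves consistency, and Section 4 gives the counterexample.

## 2. Maximum likelihood estimation from incomplete data

Let $X_1,X_2,\dots$ be i.i.d. with density $g$. In a sample of size $n$, we observe $x_{obs}=(X_1,\dots,X_m)$, where $m=n_{obs}$ is a given function of $n$. The other $r=n-m$ values form $x_{mis}$. For a family $\{f(\cdot,\theta):\theta\in\Theta\}$ with $\Theta\subset\mathbb R^p$ convex, put

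$$l(\theta,x)=\log f(x,\theta),\qquad L(\theta)=\sum_{i=1}^m l(\theta,X_i),\qquad e(\theta)=E_g\,l(\theta,X_1).$$

### 2.1 The EM objective

The function $Q(\theta;\theta')$ is the conditional expectation, under $\theta'$ and given $x_{obs}$, of the complete-data log-likelihood at $\theta$. Factorizing the complete-data density gives

$$Q(\theta;\theta)=L(\theta)+H_n(\theta),\qquad H_n(\theta)=\int f(x_{mis}|x_{obs},\theta)\log f(x_{mis}|x_{obs},\theta)\,dx_{mis}. \tag{1}$$

As in EDH, the output $\hat\theta$ of the algorithm is taken to maximize $L$ over $\Theta$.

### 2.2 Asymptotic results

We use the following parts of Assumptions A1–A4 of EDH.

**Assumption A1.** The function $e$ has a unique maximizer $\theta_g$, which is interior to $\Theta$.

**Assumption A2.** The function $l$ is measurable in $x$ and three times continuously differentiable in $\theta$ on the interior of $\Theta$. The absolute values of $l$, of its derivatives up to order three, and of the squares of its first derivatives are dominated by a $g$-integrable function free of $\theta$.

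**Assumption A3.** The matrix $W=-E_g\nabla^2 l(\theta_g,X_1)$ is positive definite.

**Assumption A4.** Almost surely, $\hat\theta$ exists for large $m$ and tends to $\theta_g$.

**Lemma 1.** *If $\xi_1,\xi_2,\dots$ are i.i.d. with mean zero and variance $v<\infty$, then $U_m=\xi_1+\dots+\xi_m=O(\sqrt{m\log\log m})$ a.s.*

*Proof.* For all real $x$ we have $e^{x-x^2/2}\le 1+x+x^2/2$. Indeed, the left side is at most $1+x$ when $x\ge0$, and at most $e^x\le1+x+x^2/2$ when $x<0$. Hence $E\,e^{t\xi_1-t^2\xi_1^2/2}\le e^{t^2v/2}$.

With $V_m=\frac12\sum_{i\le m}(\xi_i^2+v)$, the process $\exp(tU_m-t^2V_m)$ is therefore a nonnegative supermartingale starting at 1. It exceeds $j^2$ at some time with probability at most $j^{-2}$. Take $t=t_j=\sqrt{2^{-j}\log j}$. By the Borel–Cantelli lemma, almost surely, for all large $j$ and all $m$,

$$U_m\le t_jV_m+\frac{2\log j}{t_j}.$$

Choose $j$ with $2^{j-1}<m\le2^j$. Since $V_m=O(m)$ by the strong law, the right side is $O(\sqrt{m\log\log m})$. The same argument applies to $-\xi_i$. ∎

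**Theorem 1.** *Assume A1–A4 and let $S=\nabla L(\theta_g)$, $u=\hat\theta-\theta_g$. There is a constant $a>0$ such that, almost surely, for all large $m$,*

$$0\le L(\hat\theta)-L(\theta_g)\le |S||u|-am|u|^2\le\frac{|S|^2}{4am}=O(\log\log m). \tag{2}$$

*Proof.* The first inequality holds because $\hat\theta$ maximizes $L$. By Taylor's formula and A2, there is a $g$-integrable function $B$ such that, for large $m$,

$$L(\hat\theta)-L(\theta_g)\le S^Tu+\tfrac12u^T\nabla^2L(\theta_g)u+|u|^3\sum_{i\le m}B(X_i).$$

The strong law gives $\nabla^2L(\theta_g)/m\to-W$ and $\sum_{i\le m}B(X_i)=O(m)$, while $u\to0$ by A4. So the last two terms add up to at most $-am|u|^2$ eventually, where $4a$ is the smallest eigenvalue of $W$. This is the second inequality. The third follows by completing the square.

Finally, $S$ is a sum of i.i.d. square-integrable vectors. Their mean is $\nabla e(\theta_g)=0$, because A2 permits differentiation under the expectation and $\theta_g$ is an interior maximum. Lemma 1, applied to each coordinate, gives $|S|^2=O(m\log\log m)$. ∎

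## 3. Model selection with incomplete data

### 3.1 The criteria

Consider nested models $\mathcal M_1,\dots,\mathcal M_K$ with parameter sets

$$\Theta_k=\{\theta\in\Theta_K:\theta_{k+1}=\dots=\theta_K=0\}.$$

Each $\Theta_k$ is regarded as a subset of $\mathbb R^k$. Throughout this section every model satisfies A1–A4, with quasi true parameter $\theta_g(k)$ and estimator $\hat\theta(k)$.

The quasi true model $\mathcal M_q$ is the smallest one whose parameter set contains $\theta_g(K)$. The uniqueness in A1 gives

$$\theta_g(k)=\theta_g(q)\quad(k>q),\qquad \Delta_k:=e(\theta_g(q))-e(\theta_g(k))>0\quad(k<q).$$

The selected model $\hat{\mathcal M}$ is any minimizer of

$$IC_Q(k)=-2Q(\hat\theta(k);\hat\theta(k))+kC_n .$$

The choice $C_n=\log n$ gives $BIC_Q$. The criterion $IC_{cd}$ replaces the factor $k$ by $d_k=\operatorname{trace}(I_{oc}I_o^{-1})$. Here $I_o$ is the observed information and $I_{oc}$ is the conditional expectation of the complete-data information, both evaluated at $\hat\theta(k)$.

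### 3.2 Consistency conditions

The two remaining assumptions of EDH are as follows.

**Assumption A5.** $H_n(\theta)$ is finite for every $n$ and $\theta$.

**Assumption A6.** $m/n>c$ for some constant $c>0$.

Set $\delta H_k=H_n(\hat\theta(k))-H_n(\hat\theta(q))$. The proof in EDH absorbs $\delta H_k$ into $O(\log\log m)$ when $k>q$, and discards $\delta H_k/n$ when $k<q$. In both steps it reads A5 as the following stronger statement.

**Assumption A5\*.** Almost surely, $\delta H_k=O(1)$ as $n\to\infty$, for every $k$.

**Theorem 2.** *Assume A1–A6, $C_n/n\to0$ and $C_n/\log\log m\to+\infty$.*

*(a) If A5\* holds, or more generally if almost surely*

$$\limsup_n\frac{\delta H_k}{C_n}<\frac{k-q}{2}\quad(k>q),\qquad \limsup_n\frac{\delta H_k}{m}<\Delta_k\quad(k<q), \tag{3}$$

*then almost surely $\hat{\mathcal M}=\mathcal M_q$ for all large $n$.*

*(b) Conversely, this conclusion implies that (3) holds almost surely with $\le$ in place of $<$.*

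*Proof.* By Theorem 1, $L(\hat\theta(k))=L(\theta_g(k))+o(C_n)$ a.s. for each $k$. So (1) gives

$$\tfrac12\{IC_Q(k)-IC_Q(q)\}=\{L(\theta_g(q))-L(\theta_g(k))\}+\tfrac{k-q}{2}C_n-\delta H_k+o(C_n). \tag{4}$$

If $k>q$, the term in braces on the right is zero, and the right side equals

$$C_n\{(k-q)/2-\delta H_k/C_n+o(1)\}.$$

If $k<q$, that term is $m\Delta_k+o(m)$ by the strong law. Since $C_n=o(m)$ by A6, the right side equals

$$m\{\Delta_k-\delta H_k/m+o(1)\}.$$

Under (3), these finitely many expressions are eventually positive, which proves (a). If they are eventually nonnegative, we obtain (b). ∎

Condition (3) also covers the exact estimates used in EDH, namely $\delta H_k=O(\log\log m)$ for $k>q$ and $\delta H_k=o(n)$ for $k<q$.

Under A5\*, the same proof applies to $IC_{cd}$, provided that almost surely the $d_k$ are bounded and $\liminf(d_k-d_q)>0$ for $k>q$. One replaces $k-q$ by $d_k-d_q$ in (4). This includes the form $d_k=kn/m$ used in the autoregressive simulations of EDH.

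**Corollary 1.** *Assume A1–A6, $C_n/n\to0$, $C_n\to+\infty$, and $\delta H_k=o_P(C_n)$ for every $k$. Then $P(\hat{\mathcal M}=\mathcal M_q)\to1$.*

*Proof.* Since $E|S|^2/m$ is constant, (2) gives $L(\hat\theta(k))-L(\theta_g(k))=O_P(1)$. Thus (4) holds with remainder $o_P(C_n)$, and the two cases follow as before. ∎

Assumption A5\* is restrictive, because $H_n$ typically grows like the number of missing values. The next corollary allows for this growth. When the model makes all $n$ values independent, $H_n=rh$, where $h(\theta)=\int f(x,\theta)\log f(x,\theta)\,dx$.

**Corollary 2.** *Assume the hypotheses in the first sentence of Theorem 2, and let $H_n=rh$ with $h$ locally Lipschitz on $\Theta_K$. Suppose that*

$$r\sqrt{\frac{\log\log m}{m}}=o(C_n),\qquad \limsup_n\frac rm\{h(\theta_g(k))-h(\theta_g(q))\}<\Delta_k\quad(k<q).$$

*Then almost surely $\hat{\mathcal M}=\mathcal M_q$ for all large $n$. In particular, in this setting $BIC_Q$ is strongly consistent if $r=O(\sqrt n)$.*

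*Proof.* By (2), in each model $|u|\le|S|/(am)=O(\sqrt{m^{-1}\log\log m})$ a.s. For $k>q$, the estimators $\hat\theta(k)$ and $\hat\theta(q)$ have the same limit, so $\delta H_k=o(C_n)$. For $k<q$, the ratio $r/m$ is bounded, so

$$\delta H_k/m=(r/m)\{h(\theta_g(k))-h(\theta_g(q))\}+o(1).$$

Hence (3) holds. ∎

## 4. A Gaussian example

### 4.1 The models

Let $f(\cdot,\theta)$ be the density of $\mathcal N(\theta_1,e^{\theta_2})$, with all $n$ values independent. Take

$$\Theta_2=[-1,1]^2,\qquad\Theta_1=[-1,1]\times\{0\},\qquad g=\mathcal N(0,\sigma^2),\quad 1\le\sigma^2\le2.$$

The assumptions hold in the full form stated in EDH:

- The quasi true parameters $(0,0)$ and $(0,\log\sigma^2)$ are unique and interior to their respective parameter sets.
- The function $l$ is smooth. It and its derivatives up to order three are bounded by a constant times $1+x^2$, so their squares and products are dominated too.
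- In $\mathcal M_1$, the score has variance $\sigma^2$ and $W=1$. In $\mathcal M_2$, its covariance matrix and $W$ both equal $\operatorname{diag}(\sigma^{-2},1/2)$.
- Let $\bar x$ be the observed mean and $s^2=m^{-1}\sum_{i\le m}(X_i-\bar x)^2$. Almost surely, for large $m$, $\hat\theta(1)=(\bar x,0)$ and $\hat\theta(2)=(\bar x,\log s^2)$. These are interior and converge to the quasi true parameters.
- $H_n(\theta)=-\frac r2(\log2\pi+\theta_2+1)$ is finite.

By (1), the values of $-2Q$ in the two fitted models are $n\log2\pi+ms^2+r$ and $n\log2\pi+n\log s^2+n$. Therefore

$$IC_Q(2)-IC_Q(1)=n\log s^2-m(s^2-1)+C_n. \tag{5}$$

### 4.2 Failure of consistency

**Proposition 1.** *In this example let $m\ge1$ and $m/n\to\rho\in(0,1)$, so that A6 also holds.*

*(a) Suppose that $\sigma^2>1$ and $\rho(\sigma^2-1)<\log\sigma^2$, for instance $\rho=1/2$ and $\sigma^2=2$. Then $q=2$, but for every sequence $C_n\ge0$, almost surely $\hat{\mathcal M}=\mathcal M_1$ for all large $n$.*

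*(b) Suppose that $\sigma^2=1$ and $C_n=o(\sqrt n)$. Then $q=1$, but $P(\hat{\mathcal M}=\mathcal M_2)\to1/2$.*

*Both statements also hold for $IC_{cd}$.*

*Proof.* (a) By the strong law,

$$n^{-1}\{n\log s^2-m(s^2-1)\}\to\log\sigma^2-\rho(\sigma^2-1)>0\quad\text{a.s.}$$

Hence (5) is eventually positive.

(b) Here $\sqrt m(s^2-1)$ converges in law to $\mathcal N(0,2)$, so $n\log s^2=n(s^2-1)+O_P(1)$. Thus (5) equals $r(s^2-1)+o_P(\sqrt n)$. After division by $\sqrt n$, it converges in law to $\mathcal N(0,2(1-\rho)^2/\rho)$, which is negative with probability $1/2$.

For $IC_{cd}$, differentiation gives $I_o=mJ$ and $I_{oc}=nJ$, with $J=1$ in $\mathcal M_1$ and $J=\operatorname{diag}(s^{-2},1/2)$ in $\mathcal M_2$. So $d_k=kn/m$, and $IC_{cd}$ is $IC_Q$ with penalty factor $C_nn/m$. ∎

For every $\rho<1$, the inequality in (a) holds when $\sigma^2>1$ is close enough to 1. Any positive limiting fraction of missing data therefore yields a counterexample.

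Corollary 1 of EDH is printed with the limit inside the probability. That almost sure form fails even without missing data. Take $r=0$ and $\sigma^2=1$, so that (5) is $C_n-n(s^2-1-\log s^2)$. The Hartman–Wintner law states that $\limsup|U_m|/\sqrt{2m\log\log m}=\sqrt v$ a.s. in the setting of Lemma 1. Applied to $X_i^2-1$ and $X_i$, it gives

$$\limsup_n \frac{n(s^2-1-\log s^2)}{\log\log n}=2\quad\text{a.s.}$$

So $C_n=\log\log\log n$ overfits infinitely often. This is why our Corollary 1 is stated in probability.

## 5. Conclusion

For nested regular models, under A5, A6 and $\log\log n_{obs}\ll C_n\ll n$, the strong consistency of $IC_Q$ follows from inequality (2) and identity (4) once the entropy differences satisfy (3). This proves the theorem of EDH under the reading of A5 that their argument requires. Condition (3) is necessary up to equality cases, and finiteness of the entropy does not imply it. If $H_n$ is subtracted from $Q$, the term $\delta H_k$ disappears from (4), and the same proof gives Nishii's consistency result for the observed-data criterion.

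## References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In: *Second International Symposium on Information Theory* (pp. 267–281). Budapest: Akadémiai Kiadó.

Balov, N.H. (2011). Consistent model selection of discrete Bayesian networks from incomplete data. arXiv:1105.4507.

Baudry, J.-P. (2012). Estimation and model selection for model-based clustering with the conditional classification likelihood. arXiv:1205.4123.

Cavanaugh, J.E., Shumway, R.H. (1998). An Akaike information criterion for model selection in the presence of incomplete data. *J. Stat. Plann. Inference* 67:45–65.

Darling, D.A., Robbins, H. (1967). Iterated logarithm inequalities. *Proc. Natl. Acad. Sci. USA* 57:1188–1192.

de la Peña, V.H., Klass, M.J., Lai, T.L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32:1902–1933.

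Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14:752–779.

Dempster, A.P., Laird, N.M., Rubin, D.B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39:1–38.

El Matouat, A., Djibril Moussa, F., Hamzaoui, H. (2016). Consistency of information criteria for model selection with missing data. *Commun. Stat. Theory Methods* 45:6900–6914.

Gassiat, E., van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inf. Theory* 59:1115–1128.

Hannan, E.J., Quinn, B.G. (1979). The determination of the order of an autoregression. *J. R. Stat. Soc. B* 41:190–195.

Hartman, P., Wintner, A. (1941). On the law of the iterated logarithm. *Am. J. Math.* 63:169–176.

Ibrahim, J.G., Zhu, H., Tang, N. (2008). Model selection criteria for missing-data problems using the EM algorithm. *J. Am. Stat. Assoc.* 103:1648–1658.

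Jiang, J., Nguyen, T., Rao, J.S. (2015). The E-MS algorithm: model selection with incomplete data. *J. Am. Stat. Assoc.* 110:1136–1147.

Nishii, R. (1988). Maximum likelihood principle and model selection when the true model is unspecified. *J. Multivar. Anal.* 27:392–403.

Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Stat.* 6:461–464.

Shimodaira, H., Maeda, H. (2015). An information criterion for model selection with missing data via complete-data divergence. arXiv:1509.02870.

Sin, C.-Y., White, H. (1996). Information criteria for selecting possibly misspecified parametric models. *J. Econometrics* 71:207–225.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Yonekura, S., Beskos, A., Singh, S.S. (2020). Asymptotic analysis of model selection criteria for general hidden Markov models. arXiv:1811.11834.
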